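\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\nn}{\mathcal N}
\newcommand{\mm}{\mathfrak m}
\newcommand{\law}{\operatorname{law}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}

\begin{document}

\title[Cantor randomness and weak hopping]{Density of states and eigenvalue statistics for the Anderson model with Cantor randomness and weak hopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Anderson model on $\ZZ^d$ with finite range hopping of strength $t\to0$, the single site distribution being the uniform measure on a homogeneous Cantor set of dimension $\alpha$. At typical energies we determine the density of states measure of intervals of every length, up to a factor $t^{o(1)}$. Between the lengths $t^{2k+2}$ and $t^{2k}$ its scaling exponent is $\min\{1,\alpha n_k\}$, where $n_k$ is the number of sites within $k$ hops of the origin. This gives the blow-up exponent of the density. In boxes whose volume is a power of $1/t$ we obtain, again at typical energies, the exponent of the level spacing and Poisson statistics after unfolding. Unless some $\alpha n_k$ equals $1$, the lowest order of perturbation theory that approximates the density of states in total variation is $2\min\{k:\alpha n_k>1\}$.
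\end{abstract}

\maketitle
\tableofcontents

\noindent{\bf MSC 2020:} 82B44, 47B80, 28A80, 81Q15

\section{The Model}

The operators studied here are
\begin{equation}\label{model}
H_t=tH_0+\sum_{x\in\ZZ^d}\omega_xP_x,\qquad 0<t<1,
\end{equation}
on $\ell^2(\ZZ^d)$, $d\ge1$, where $P_x$ projects onto $\delta_x$. After division by $t$ this is the Anderson model with disorder $1/t$. The compression of $H_t$ to $\ell^2(\Lambda)$ is written $H_{t,\Lambda}$.

\begin{hyp}\label{hop}
$(H_0u)(x)=\sum_yh(x-y)u(y)$, where $h$ is real, even, finitely supported and not identically zero, and $h(0)=0$.
\end{hyp}

Let $|x|\in[0,\infty]$ be the least number of elements of $\operatorname{supp}h$ with sum $x$, and put
$$B_k=\{x:|x|\le k\},\qquad n_k=\#B_k .$$
For the nearest neighbour hopping $H_0=\Delta$ the $B_k$ are the $\ell^1$ balls.

\begin{hyp}\label{cantor}
The $\omega_x$ are independent. Their common law $\mu$ is that of $\sum_{i\ge0}\lambda^iz_i$, where the $z_i$ are independent and uniform on a set $D\subset\RR$ of $b\ge2$ points, $0\in D$ and $0<\lambda<1/b$. With $K=\operatorname{supp}\mu$, the sets $z+\lambda K$, $z\in D$, are disjoint.
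\end{hyp}

The condition $0\in D$ only fixes the origin of energy. The measure $\mu$ is uniformly $\alpha$-H\"older continuous, where $\alpha=\log b/\log(1/\lambda)=\dim K$, and every $\alpha\in(0,1)$ occurs.

Let $\nn_t(I)=\EE\langle\delta_0,1_I(H_t)\delta_0\rangle$ be the density of states measure and $\nn_t(E)$ its distribution function. We set
$$I(E,\epsilon)=[E-\epsilon,E+\epsilon],\qquad \rho_t(E)=\limsup_{\epsilon\to0}\frac{\nn_t(I(E,\epsilon))}{2\epsilon}.$$

Poisson statistics for localized eigenvalues go back to Molchanov \cite{Mo} and Minami \cite{Mi}, and unfolded eigenvalues were treated by Germinet-Klopp \cite{GK}. For $\alpha$-H\"older laws Combes-Germinet-Klein \cite{CGK} proved Wegner and Minami estimates. In particular
\begin{equation}\label{wegner}
\nn_t(I)\le C|I|^\alpha
\end{equation}
for all intervals $I$, with $C$ independent of $t$. Dolai-Krishna \cite{DK} used these estimates to obtain Poisson limits in a box $\Lambda$ on the energy scale $|\Lambda|^{-1/\alpha}$, along subsequences, wherever the upper $\alpha$-derivative of the density of states is positive. Their example is a Cantor law with no hopping, which they view as a limit of infinite disorder.

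With hopping the picture can be quite different. In one dimension and at fixed coupling, Bourgain \cite{B1,B2} showed that H\"older laws give a smooth density of states and Poisson statistics on the scale $|\Lambda|^{-1}$. For the one dimensional Bernoulli model see Han \cite{Ha}. Smoothing by a linear convolution of singular measures was found by Damanik-Gorodetski-Solomyak \cite{DGS} for the square Fibonacci Hamiltonian, and by Chulaevsky \cite{Ch} for single site potentials of infinite range.

We ask how the example of \cite{DK} is approached as $t\to0$. Down to which scale does the exponent $\alpha$ survive, and what takes its place below that scale? We know of no earlier answer, even for $d=1$. Ours is expressed through
\begin{equation}\label{f}
f(s)=\int_0^s\min\{1,\alpha n_{\lfloor u\rfloor}\}\,du,\qquad
\kappa=2\sum_{k\ge0}(1-\alpha n_k)_+ .
\end{equation}
If $k_*=\min\{k:\alpha n_k\ge1\}$, then $2f(s)=2s-\kappa$ for $s\ge k_*$.

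\begin{thm}\label{main}
Assume Hypotheses \ref{hop} and \ref{cantor}. There are Borel sets $A_t$ and numbers $\eta_t$, with $\nn_t(A_t)\to1$ and $\eta_t\to0$ as $t\to0$, such that
$$t^{2f(s)+\eta_t}\le\nn_t\big(I(E,t^{2s})\big)\le t^{2f(s)-\eta_t}\qquad\text{for all }E\in A_t,\ s\ge0 .$$
\end{thm}

Thus the exponent climbs through $\alpha,\alpha n_1,\alpha n_2,\dots$, one step for each factor $t^2$ of magnification, until it saturates at $1$. Since $s$ is unbounded, the theorem also controls the density itself.

\begin{cor}\label{density}
Under the same hypotheses $\rho_t(E)=t^{-\kappa+o(1)}$ uniformly on $A_t$. For each fixed $0<c<1$, the infimum of the Lebesgue measures of the Borel sets $A$ with $\nn_t(A)\ge c$ is $t^{\kappa+o(1)}$.
\end{cor}

Let $X^{(j)}$ be the Rayleigh-Schr\"odinger polynomial of order $j$ for the eigenvalue issuing from $\omega_0$. It is the Taylor polynomial in $t$ of that eigenvalue of $H_{t,B_R}$, for any $R\ge j$. Apart from the constant term $\omega_0$, its coefficients are polynomials in the $(\omega_0-\omega_x)^{-1}$. For instance
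$$X^{(2)}=\omega_0+t^2\sum_{|y|=1}\frac{h(y)^2}{\omega_0-\omega_y}.$$
The norm of a measure is its total variation, so mutually singular probability measures are at distance $2$.

\begin{thm}\label{RS}
Assume Hypotheses \ref{hop} and \ref{cantor}, fix $j,k\ge0$ and let $t\to0$.
\begin{enumerate}
\item If $\alpha n_k>1$ and $j\ge2k$, then $\|\nn_t-\law X^{(j)}\|\to0$.
\item If $\alpha n_k<1$ and $j\le2k+1$, then $\|\nn_t-\law X^{(j)}\|\to2$.
\end{enumerate}
\end{thm}

This decides every order $j$, except $2k_*$ and $2k_*+1$ in the borderline case $\alpha n_{k_*}=1$.

For the eigenvalue statistics let $\Lambda_L=[-L,L]^d\cap\ZZ^d$, and let $t=t_L\to0$ in such a way that
\begin{equation}\label{volume}
|\Lambda_L|=t^{-2w+o(1)},\qquad 0<w<\infty .
\end{equation}
We put $\alpha_w=w/f^{-1}(w)$ and denote the eigenvalues of $H_{t,\Lambda_L}$ by $e_j$.

\begin{thm}\label{poisson}
Assume Hypotheses \ref{hop} and \ref{cantor} and \eqref{volume}. There are Borel sets $A'_L$ with $\nn_{t_L}(A'_L)\to1$ such that the following hold for every choice of $E=E_L\in A_L'$.
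\begin{enumerate}
\item The points $|\Lambda_L|(\nn_t(e_j)-\nn_t(E))$ converge in distribution to the Poisson process of intensity one.
\item $\log\min_j|e_j-E|\big/\log|\Lambda_L|\to-1/\alpha_w$ in probability.
\item If $w>f(k)$ for some $k$ with $\alpha n_k>1$, then (1) also holds for the linearly rescaled points $|\Lambda_L|\rho_t(E)(e_j-E)$.
\end{enumerate}
\end{thm}

We have $\alpha_w=\alpha$ exactly when $w\le\alpha$. So within the regime \eqref{volume}, the scale of \cite{DK} has the right exponent if and only if $t\le|\Lambda_L|^{-1/(2\alpha)+o(1)}$. For $w>\alpha$ the number $\alpha_w$ is strictly increasing and tends to $1$.

All these statements concern the limit $t\to0$ and energies typical for $\nn_t$. The proofs use the self-similarity of $\mu$, and we make no claim for general H\"older laws.

\section{Ideas of Proofs}

Away from resonances the origin carries an eigenvalue $X$ close to $\omega_0$, and $\partial X/\partial\omega_x$ is of order $t^{2|x|}$. On scales between $t^{2k+2}$ and $t^{2k}$ only the sites of $B_k$ are therefore visible. There $X$ looks like a linear combination of $n_k$ independent magnified pieces of $\mu$, which are again copies of $\mu$. Such a sum has dimension at most $\min\{1,\alpha n_k\}$, and less for special coefficients.

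The coefficients depend on the same singular variables, so a theorem valid for Lebesgue almost all coefficients is of no use. They do, however, depend on $\omega$ in a triangular way. This lets us verify Hochman's exponential separation condition \cite{Ho} almost surely and apply a theorem of Shmerkin \cite{S19}. Linearizing scale by scale, in the spirit of Hochman-Shmerkin \cite{HS}, we get the following.

\begin{prop}\label{fixed}
For all $s,\eta>0$, the $\nn_t$-measure of the set of $E$ with
$t^{2f(s)+\eta}\le\nn_t(I(E,t^{2s}))\le t^{2f(s)-\eta}$ tends to $1$ as $t\to0$.
\end{prop}

Perturbation theory in a fixed ball cannot reach arbitrarily small scales, because of distant resonances. For these scales we fix the energy and treat the exterior of the ball as a boundary condition. A Fourier estimate, uniform in the boundary condition, gives the next statement. Here $\mm_r$ is the uniform probability measure on $[-r,r]$.

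\begin{prop}\label{fine}
There is $R_0$ such that $\|\nn_t-\nn_t*\mm_r\|\to0$ as $t\to0$ for $r=t^{R-1}$, whenever $R\ge R_0$ is a fixed integer.
\end{prop}

Theorem \ref{main} follows from these two propositions. For Theorem \ref{RS} we show that the law of $X$ is already flat below the scale $t^{2k}$ when $\alpha n_k>1$. For Theorem \ref{poisson} we match most eigenvalues with a finitely dependent random field.

\section{Preliminaries}

Hypotheses \ref{hop} and \ref{cantor} are in force throughout. Let $K_l\subset K$ consist of the $b^l$ sums $\sum_{i<l}\lambda^iz_i$ with $z_i\in D$. These points are $c\lambda^l$-separated. A \emph{cylinder} of level $l$ in $K^n$ is a set $v+\lambda^lK^n$ with $v\in K_l^n$. Conditioned on it, $\mu^n$ is the law of $v+\lambda^lU$, where $U$ has law $\mu^n$. Any two cylinders are nested or disjoint.

For $a\in(0,\infty)^n$ let $\nu_a$ be the law of $a\cdot U$. We call $a$ \emph{separated} if, for some $M$ and all large $l$, one has $|a\cdot(v-v')|\ge\lambda^{Ml}$ for all distinct $v,v'\in K_l^n$.

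We quote two results. The first is \cite[Theorem 1.11 and Lemma 1.7]{S19} in the case of a one point base. The second is due to Kaufman and Tsujii, see \cite[Theorem 1.1]{MS}.

\begin{thm}\label{quoted}
Let $\nu$ be the law of $S=\sum_{i\ge0}\lambda_1^iZ_i$, where $0<\lambda_1\le1/2$ and the $Z_i$ are independent and uniform on $b_1\ge2$ real digits.
\begin{enumerate}
\item Suppose that for some $M$ and infinitely many $l$ the $b_1^l$ sums $S_l=\sum_{i<l}\lambda_1^iZ_i$ are distinct and $\lambda_1^{Ml}$-separated. Then for each $0<\gamma<\min\{1,\log b_1/\log(1/\lambda_1)\}$ there is $C$ with $\nu(I(u,r))\le Cr^\gamma$ for all $u,r$.
\item For each $\eta>0$ there is $\tau\in(0,1)$ such that, for large $T$, the set $\{|\xi|\le T:|\widehat\nu(\xi)|\ge T^{-\tau}\}$ is covered by $CT^\eta$ unit intervals.
\end{enumerate}
\end{thm}

If $a$ is separated, part (1) applies to $\nu_a$ for every $\gamma<\min\{1,\alpha n\}$.

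\begin{lemma}\label{stable}
For a given $\gamma$, the bound of Theorem \ref{quoted}(1) holds, with one constant $C$, for all sufficiently small perturbations of the digits.
\end{lemma}

\begin{proof}
Let $A$ bound $|S|$ and all $|S_j|$ for all nearby digit sets, and put $p_j=\sup_u\PP(|S_j-u|\le2A\lambda_1^j)$. Write $S_{j+m}=S_j+\lambda_1^jS_m'$ with $S_m'$ an independent copy of $S_m$. Since $|S_{j+m}-u|\le2A\lambda_1^{j+m}$ forces $|S_j-u|\le2A\lambda_1^j$, we have $p_{j+m}\le p_jp_m$. Using the theorem with a slightly larger exponent, fix $m$ with $\sup_u\nu(I(u,4A\lambda_1^m))\le\lambda_1^{\gamma m}$. For small perturbations this gives $p_m\le\lambda_1^{\gamma m}$, and hence $\PP(|S-u|\le A\lambda_1^{jm})\le p_{jm}\le\lambda_1^{\gamma jm}$.
\end{proof}

The next lemma is a many variable form of Kaufman's linearization argument, for which see \cite{MS} and Banaji-Yu \cite{BY}. We need a prescribed rate of decay and explicit dependence on the curvature.

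\begin{lemma}\label{lip}
There is $n_*=n_*(\mu)$ with the following property for $n\ge n_*$. Let $Q\subset K^n$ be a cylinder and $O\supset Q$ an open cube. Let $F:O\to\RR$ be smooth, with derivatives of orders $1$ to $n+6$ bounded by $M$. Suppose that for some $0<\sigma\le1$
$$|\nabla F(v)-\nabla F(v')|\ge\sigma|v-v'|,\qquad v,v'\in Q .$$
Then the image of $\mu^n|_Q$ under $F$ has a density with Lipschitz constant at most $C\sigma^{-n}$, where $C=C(\mu,n,Q,O,M)$.
\end{lemma}

\begin{proof}
It suffices to bound $\int_Qe^{i\xi F}d\mu^n$ by $C\sigma^{-n}|\xi|^{-3}$ for large $|\xi|$. Put $T=|\xi|^{1/2}$, choose $l$ with $\lambda^l\asymp1/T$, and split $Q$ into cylinders $v+\lambda^lK^n$. We have
$$\xi F(v+\lambda^lu)=\xi F(v)+\xi\lambda^l\nabla F(v)\cdot u+G_v(u),$$
where $G_v$ is bounded in $C^{n+6}$ on any fixed ball, uniformly in $v$ and large $\xi$. After multiplying by a fixed cutoff we can write $e^{iG_v(u)}=\int g_v(y)e^{iy\cdot u}dy$ on $K^n$, with $|g_v(y)|\le C(1+|y|)^{-n-6}$. Therefore
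$$\Big|\int_Qe^{i\xi F}d\mu^n\Big|\le CT^{-6}+C\sup_{|y|\le T}b^{-nl}\sum_v\prod_{i=1}^n\big|\widehat\mu\big(\xi\lambda^l\partial_iF(v)+y_i\big)\big| .$$
The arguments of $\widehat\mu$ lie in $[-CT,CT]$. There $|\widehat\mu|\le CT^{-\tau}$ outside a union $\mathcal B$ of $CT^{\alpha/4}$ unit intervals, with $\tau=\tau(\mu)$.

If at least $\alpha n/4$ of the arguments lie outside $\mathcal B$, the product is at most $CT^{-\tau\alpha n/4}$. Otherwise the vector of arguments lies in one of $CT^{\alpha n/4}\,T^{\alpha n/4}$ unit cubes. The $v$ belonging to one such cube form a set of diameter at most $C/(\sigma T)$, so their cylinders have total measure at most $C(\sigma T)^{-\alpha n}$. These terms thus contribute at most $C\sigma^{-n}T^{-\alpha n/2}$. Any $n_*\ge24/(\tau\alpha)$ will do.
\end{proof}

If only regularity in $L^1$ is wanted, the condition $\alpha n>1$ is enough. The splitting of digits in the proof is borrowed from Shmerkin \cite{S14} and Shmerkin-Solomyak \cite{SS}.

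\begin{lemma}\label{besov}
Let $a\in(0,\infty)^n$ be separated and $\alpha n>1$. There is a neighbourhood $\mathcal U$ of $a$ with the following property. Let $F$ be $C^2$ on the convex hull of $K^n$, with $\nabla F\in\mathcal U$, second derivatives bounded by $M$, and $|\partial_1(\partial_1F/\partial_2F)|\ge1/M$. Then $\nu=\law F(U)$ satisfies $\|\nu-\nu*\mm_r\|\le Cr^c$, where $C,c>0$ depend only on $\mu,a,M$.
\end{lemma}

\begin{proof}
Choose an integer $m$ with $(1-1/m)\alpha n\ge1$. Write $\mu=\mu'*\mu''$, where $\mu'$ collects the terms $\lambda^iz_i$ with $m\mid i$. Define $\nu''_a$ like $\nu_a$, with $\mu''$ in place of $\mu$. This measure has ratio $\lambda^m$ and $b^{n(m-1)}$ digits, and it inherits the separation because $0\in D$. Let $\tau$ be given by Theorem \ref{quoted}(2) for $\mu'$ and $\eta=\alpha/4$. By Lemma \ref{stable} there is a compact neighbourhood $\mathcal U\subset(0,\infty)^n$ of $a$ with
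\begin{equation}\label{frost}
\nu''_{a'}(I(u,r))\le Cr^{1-\tau},\qquad a'\in\mathcal U .
\end{equation}

Let $\Theta_N(u)=N\Theta(Nu)$ be Littlewood-Paley kernels, with $\Theta$ Schwartz and $\widehat\Theta$ supported in $1\le|\xi|\le4$. We show that $\|\Theta_N*\nu\|_1\le CN^{-c}$ for $N\ge1$. The lemma then follows from Bernstein's inequality by summing over dyadic $N$.

Take $\lambda^l\asymp N^{-2/3}$ and $T=N\lambda^l\asymp N^{1/3}$. Replacing $F$ on each cylinder $v+\lambda^lK^n$ by its tangent map at $v$ changes the norm by $O(N\lambda^{2l})=O(1/T)$. After rescaling, it remains to bound the average over $v$ of $\|\Theta_T*\nu_{\nabla F(v)}\|_1$.

On $[-CT,CT]$ we have $|\widehat{\mu'}|\le CT^{-\tau}$ outside a union $\mathcal B$ of $CT^{\alpha/4}$ unit intervals. Call $v$ exceptional if $\xi\partial_1F(v)$ and $\xi\partial_2F(v)$ both lie in $\mathcal B$ for some $T\le|\xi|\le4T$. On the exceptional cylinders $\partial_1F/\partial_2F$ takes values in a union of $CT^{\alpha/2}$ intervals of length $C/T$. This ratio is monotone in the first variable, with slope at least $1/M$ in modulus. Hence these cylinders have total measure at most $CT^{-\alpha/2}$.

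For the other $v$ put $a'=\nabla F(v)$. By \eqref{frost}, $\|\Theta_T*\nu''_{a'}\|_\infty\le CT^\tau$, while the $L^1$ norm is bounded. Since $\widehat{\nu_{a'}}(\xi)=\widehat{\nu''_{a'}}(\xi)\prod_i\widehat{\mu'}(a_i'\xi)$, Plancherel's theorem gives
$$\|\Theta_T*\nu_{a'}\|_2\le CT^{-\tau}\|\Theta_T*\nu''_{a'}\|_2\le CT^{-\tau/2}.$$
The $\nu_{a'}$ live on a fixed interval and $\Theta$ decays rapidly, so the same bound holds in $L^1$.
\end{proof}

We use the weak type inequality for the uncentred maximal function on the line. For a finite positive measure $\nu$ and $\delta>0$ it reads
\begin{equation}\label{maximal}
\nn_t\{E:\nu(I)>\delta\nn_t(I)\text{ for some interval }I\ni E\}\le2\|\nu\|/\delta .
\end{equation}

\begin{lemma}\label{flat}
Let $r,r'>0$ depend on $t$, with $\vartheta=\|\nn_t-\nn_t*\mm_r\|+r'/r\to0$. Then for $E$ outside a set of $\nn_t$-measure $O(\sqrt\vartheta)$,
$$\nn_t(I)=(1+O(\sqrt\vartheta))\rho_t(E)|I|\qquad\text{for all intervals }I\ni E\text{ with }|I|\le r' .$$
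\end{lemma}

\begin{proof}
The density $g$ of $\nn_t*\mm_r$ has variation at most $1/r$. So $\sup_{|y|\le r'}|g(E+y)-g(E)|$ has integral at most $2\vartheta$, and it exceeds $\sqrt\vartheta g(E)$ only on a set of $\nn_t$-measure at most $2\sqrt\vartheta+\vartheta$. Now apply \eqref{maximal} with $\nu=|\nn_t-\nn_t*\mm_r|$ and $\delta=\sqrt\vartheta$. This proves the claim with $g(E)$ in place of $\rho_t(E)$. Shrinking $I$ gives $\rho_t(E)=(1+O(\sqrt\vartheta))g(E)$.
\end{proof}

We turn to the operator. For sites with $|x|<\infty$ define $\phi_x=\phi_x(E,\omega)$ by
\begin{equation}\label{phi}
\phi_0=1,\qquad \phi_x=\frac{c_x}{E-\omega_x},\qquad c_x=\sum_{|y|=|x|-1}h(x-y)\phi_y ,
\end{equation}
and write $\phi_x(\omega)=\phi_x(\omega_0,\omega)$. For $x\ne0$, the variable $\omega_x$ enters neither $c_x$ nor any $\phi_y$ with $y\ne x$ and $|y|\le|x|$. This is the triangular structure mentioned above. We call $\omega\in K^{B_R}$ \emph{regular} if $\omega_x\neq\omega_0$ and $\phi_x(\omega)\ne0$ for all $x\in B_R\setminus\{0\}$.

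\begin{lemma}\label{generic}
Fix $R$ and $\theta>0$. Almost every $\omega\in K^{B_R}$ is regular, and is such that $(\theta^{|x|}\phi_x(\omega)^2)_{x\in B_k}$ is separated for each $k\le R$.
\end{lemma}

\begin{proof}
Since $\mu$ has no atoms, $\omega_x\ne\omega_0$ almost surely. For $|x|=1$ we have $c_x=h(x)\ne0$. For $|x|\ge2$ choose $y$ with $|y|=|x|-1$ and $h(x-y)\ne0$. If $c_y\ne0$, then $c_x$ is an injective function of $\omega_y$. Regularity follows by induction.

Let $a$ be the vector in the statement and $n=n_k$. It suffices to work on the event that $|c_x|\ge\delta$ for all $x\in B_k\setminus\{0\}$, with $\delta>0$ fixed. Given distinct $v,v'\in K_l^{B_k}$, choose $x$ with $v_x\ne v'_x$ and $|x|$ maximal. If $x=0$, then $|a\cdot(v-v')|\ge c\lambda^l$. Otherwise $\omega_x$ enters $a\cdot(v-v')$ only through the term
$$\theta^{|x|}c_x^2(v_x-v_x')(\omega_0-\omega_x)^{-2}.$$
This term is monotone on each side of $\omega_0$. When $|c_x|\ge\delta$, its slope on the convex hull of $K$ is at least $c\lambda^l$ in modulus. Integrating over $\omega_x$ first, we see that $|a\cdot(v-v')|<\lambda^{Ml}$ has probability at most $C\lambda^{\alpha(M-1)l}$ on our event. There are at most $\lambda^{-2\alpha nl}$ pairs $v,v'$. With $M=2n+2$ the Borel-Cantelli lemma completes the proof.
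\end{proof}

Fix $R\ge1$. Let $X$ be the eigenvalue of $H_{t,B_R}$ nearest to $\omega_0$, the smaller one in case of a tie. Let $Y$ be a random variable whose conditional law, given the whole potential, is the spectral measure of $H_t$ at $\delta_0$. Thus $\law Y=\nn_t$. A real symmetric matrix $W$ on $\ell^2(B_R)$ is called \emph{admissible} if it is supported on the sphere $\{|x|=R\}$ and $\|W\|\le t$. We write $\partial_x=\partial/\partial\omega_x$.

\begin{lemma}\label{local}
Let $\omega^*$ be regular. There are an open interval $J\ni\omega_0^*$ and an open cube $O\ni\omega^*$, with $\omega_0$ confined to a compact part of $J$ on $O$, such that the following hold uniformly for $E\in J$, $\omega\in O$, small $t$ and admissible $W$.
\begin{enumerate}
\item There are a unique $\psi$ with $\psi(0)=1$ and a unique number $F=F_{E,W}(\omega)$ such that $(H_{t,B_R}-W-E)\psi=F\delta_0$. Moreover
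$$\psi(x)=t^{|x|}\big(\phi_x(E,\omega)+O(t)\big),\qquad \partial_xF=\psi(x)^2 .$$
\item $X=\omega_0+O(t^2)$ is analytic in $(\omega,t)$, also at $t=0$, and
\begin{equation}\label{grad}
\partial_xX=t^{2|x|}\big(\phi_x(\omega)^2+O(t)\big).
\end{equation}
\item $F_{E,W}=(1+O(t^2))(X-E)+O(t^{2R+1})$.
\item Given the potential, $|Y-X|>t^R$ has probability $O(t^2)$.
\end{enumerate}
The errors in (1) and \eqref{grad} remain $O(t)$ after any fixed number of derivatives in $\omega$.
\end{lemma}

\begin{proof}
Put $\psi(x)=t^{|x|}u_x$ and $W=tW'$. The equations at the sites $x\ne0$ become
$$(\omega_x-E)u_x+\sum_{y\in B_R}h(x-y)t^{1+|y|-|x|}u_y-t(W'u)_x=0,\qquad u_0=1 .$$
The coefficients are polynomials in $(E,\omega,t,W')$. At $t=0$ this is the invertible triangular system \eqref{phi}. So $u$ is analytic and equals $\phi+O(t)$.

We have $F=\langle\psi,(H_{t,B_R}-W-E)\psi\rangle$. Derivatives of $\psi$ vanish at the origin, so they drop out when this is differentiated. Hence $\partial_xF=\psi(x)^2$ and $\partial_EF=-\|\psi\|^2=-1+O(t^2)$. In the same way $\frac{d}{ds}F_{E,sW}=-\langle\psi,W\psi\rangle=O(t^{2R+1})$ for $0\le s\le1$.

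The function $F_{E,0}=\omega_0-E+O(t^2)$ has a unique zero in $J$. This zero is $X$, because the other eigenvalues are near the $\omega_x$, $x\neq0$. Now (2) and (3) follow from the implicit function theorem and the mean value theorem.

Finally take $E=X$, $W=0$ and extend $\psi$ by zero. Then
\begin{equation}\label{quasi}
\|\psi-\delta_0\|\le Ct,\qquad\|(H_t-X)\psi\|\le Ct^{R+1}.
\end{equation}
So the spectral projection of $H_t$ for the complement of $I(X,t^R)$ maps $\delta_0$ to a vector of norm $O(t)$, which is (4).
\end{proof}

The following construction is used repeatedly. Suppose that almost every $\omega^*$ lies in a cylinder $Q\subset O$ on which some estimate holds for small $t$. Given $\delta>0$, finitely many disjoint such cylinders have a union $G$ of probability at least $1-\delta$. Put
\begin{equation}\label{good}
\nn_t'(\cdot)=\PP\big(\omega|_{B_R}\in G,\ |Y-X|\le t^R,\ Y\in\cdot\big).
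\end{equation}
Then $\nn'_t\le\nn_t$ and $\|\nn_t-\nn_t'\|\le\delta+o(1)$. Constants below may depend on $R$ and $G$. They never depend on $t$, the energy or the volume.

\section{Proofs of the main Theorems}

\begin{proof}[\bf Proof of Proposition \ref{fixed}]
Put $\epsilon=t^{2s}$ and $\gamma_k=\min\{1,\alpha n_k\}$. Fix $R>2s$ and $0<\eta<\alpha$. Write
\begin{equation}\label{theta}
t^2=\theta_t\lambda^p,\qquad p\in\ZZ,\quad\lambda<\theta_t\le1 .
\end{equation}
It is enough to consider sequences $t\to0$ along which $\theta_t$ has a limit $\theta$.

Take $\omega^*$ as in Lemma \ref{generic}, and put $a_x=\theta^{|x|}\phi_x(\omega^*)^2$ and $A=\operatorname{diam}K\sum_{x\in B_R}(a_x+1)$. By Theorem \ref{quoted}(1) we can fix $m$ such that
\begin{equation}\label{block}
\sup_u\PP\Big(\Big|\sum_{x\in B_k}a_xU_x-u\Big|\le(2A+1)\lambda^m\Big)\le\lambda^{m(\gamma_k-\eta)},\qquad k\le R .
\end{equation}
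By \eqref{grad} there is a cylinder $Q\ni\omega^*$ in $O$, of level $l_0$ say, on whose convex hull
\begin{equation}\label{close}
|\lambda^{-p|x|}\partial_xX-a_x|\le\lambda^m,\qquad x\in B_R,
\end{equation}
for small $t$. Let $\mathcal P_j$ be the partition of $Q$ into products of one dimensional cylinders, of level $\max\{l_0,j-p|x|\}$ in the coordinate $x$. On each of its cells $X$ oscillates by at most $A\lambda^j$.

\emph{A covering bound.} Let $s'=\min\{s,k_*\}$ and $j=\lceil ps'\rceil$. Since $\alpha\sum_x(s'-|x|)_+=f(s')$, the partition $\mathcal P_j$ has at most $Ct^{-2f(s')}$ cells. The image of each cell is covered by $Ct^{2s'-2s}$ intervals of length $\epsilon$. As $f(s)=f(s')+s-s'$, the set $X(Q)$ is covered by $Ct^{-2f(s)}$ such intervals.

\emph{A concentration bound.} Fix $E$, and let $\Omega_j$ be the union of the cells of $\mathcal P_j$ that meet $\{|X-E|\le\epsilon\}$. These sets decrease with $j$. Suppose that
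$$kp+l_0\le j,\qquad j+m\le p\min\{k+1,s\}.$$
On a cell of $\mathcal P_j$ rescale each coordinate to a variable $U_x$ of law $\mu$. By \eqref{close}, the function $X-\lambda^j\sum_{x\in B_k}a_xU_x$ oscillates there by at most $A\lambda^{j+m}$. Indeed its $U_x$-derivative is at most $\lambda^{j+m}$ in modulus if $|x|\le k$, and at most $(a_x+1)\lambda^{p(k+1)}$ otherwise. On $\Omega_{j+m}$ we have $|X-E|\le(A+1)\lambda^{j+m}$, because $\epsilon\le\lambda^{j+m}$. Applying \eqref{block} in each cell of $\Omega_j$, we obtain
$$\PP(\Omega_{j+m})\le\lambda^{m(\gamma_k-\eta)}\PP(\Omega_j).$$
Non-overlapping intervals $[j,j+m]$ of this kind, for the various $k$, fill $[0,ps]$ up to a set of bounded length. Multiplying the inequalities gives
\begin{equation}\label{conc}
\sup_E\PP(Q,\ |X-E|\le\epsilon)\le Ct^{2f(s)-2s\eta}.
\end{equation}

\emph{Conclusion.} Form $\nn_t'$ as in \eqref{good}. Since $t^R\le\epsilon$, it is carried by $Ct^{-2f(s)}$ intervals of length $\epsilon$. Those of $\nn_t$-measure less than $t^{2f(s)+\eta}$ have total $\nn_t$-measure $O(t^\eta)$. Every point $E$ of the remaining ones satisfies $\nn_t(I(E,\epsilon))\ge t^{2f(s)+\eta}$.

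For the upper bound apply \eqref{maximal} to $\nn_t-\nn_t'$. Outside a set of $\nn_t$-measure $4\delta+o(1)$ we get, using \eqref{conc},
$$\nn_t(I(E,\epsilon))\le2\nn_t'(I(E,\epsilon))\le Ct^{2f(s)-2s\eta}.$$
As $\delta$ and $\eta$ are arbitrary, the proposition follows.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{fine}]
Choose $q$ with $n=n_q-1\ge n_*$ and put $R_0=2qn+2$. Let $R\ge R_0$ and $r=t^{R-1}$.

\emph{Averaging inside $B_R$.} Let $\omega^*$ be regular. Regard $F_{E,W}$ as a function of $v=(\omega_x)_{x\in B_q\setminus\{0\}}$, and order the sites by $|x|$. Consider the Jacobian matrix of $v\mapsto(t^{-2|x|}\partial_xF)_{x\in B_q\setminus\{0\}}$. At $(E,\omega,t)=(\omega_0^*,\omega^*,0)$ it is triangular, with the nonzero diagonal entries $2\phi_x^2/(\omega_0^*-\omega_x^*)$. After shrinking $J$ and $O$, it stays as close as we wish to this invertible matrix for small $t$.

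Hence Lemma \ref{lip} applies with $\sigma=ct^{2q}$ on a cylinder $Q\subset O$ containing $\omega^*$, uniformly in $E\in J$, in $W$ and in the other coordinates. Integrating over those coordinates, we find that the image of $\PP|_Q$ under $F_{E,W}$ has a density with Lipschitz constant $Ct^{-2qn}$. This density varies by at most $Ct$ on $[-2r,2r]$.

If $|Y-X|\le t^R$ and $|Y-E|\le r$, then $|F_{E,W}|\le(1+Ct)r$ by Lemma \ref{local}(3). So for $E\in J$, $0<\epsilon\le r$ and every deterministic admissible $W$,
\begin{equation}\label{inside}
\frac{\PP(Q,\ |F_{E,W}|\le\epsilon)}{2\epsilon}\ge
\frac{\PP(Q,\ |Y-X|\le t^R,\ |Y-E|\le r)}{2(1+Ct)r}-Ct .
\end{equation}
For $E\notin J$ and small $t$ the probability on the right is zero.

\emph{The exterior.} We need the Aizenman-Molchanov bound \cite{AM}: for small $t$,
\begin{equation}\label{AM}
\EE\|(H_{t,\Lambda}-E)^{-1}\delta_y\|^{\alpha/2}\le C
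\end{equation}
for all finite $\Lambda$, $y\in\Lambda$ and $E\in\RR$. We recall why $C$ does not depend on $t$. The Green functions exist almost surely because $\mu$ has no atoms. The average of $|G_\Lambda(x,x)|^{\alpha/2}$ over $\omega_x$ is at most $\sup_u\int|v-u|^{-\alpha/2}d\mu(v)<\infty$. For $x\neq y$,
$$G_\Lambda(x,y)=-tG_\Lambda(x,x)\sum_{x'}h(x-x')G_{\Lambda\setminus\{x\}}(x',y).$$
Iterating gives $\EE|G_\Lambda(x,y)|^{\alpha/2}\le C(Ct^{\alpha/2})^{|x-y|}$, and summing over $x$ gives \eqref{AM}.

Let $\Lambda\supset B_{R+1}$ be a cube and $\Lambda'=\Lambda\setminus B_R$. Let $\Gamma$ be the block of $tH_0$ from $\ell^2(B_R)$ to $\ell^2(\Lambda')$, and put $\Xi=(H_{t,\Lambda'}-E)^{-1}\Gamma$. The matrix $\Xi$ is independent of $\omega|_{B_R}$. By \eqref{AM}, $\|\Xi\|\le t^{1/2}$ with probability $1-O(t^{\alpha/4})$. On this event $W=\Gamma^*\Xi$ is admissible.

If in addition $\omega|_{B_R}\in Q$ and $E\in J$, the vector $\Psi=\psi\oplus(-\Xi\psi)$ satisfies
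$$(H_{t,\Lambda}-E-F)\Psi=F(\delta_0-\Psi),\qquad\|\Psi-\delta_0\|\le Ct^{1/2}.$$
When $|F|\le(1-t^{1/4})\epsilon$, the complement of $I(E,\epsilon)$ is at distance at least $t^{1/4}\epsilon$ from $E+F$. Its spectral projection then maps $\Psi$, and hence $\delta_0$, to a vector of norm $O(t^{1/4})$. Thus
$$\langle\delta_0,1_{I(E,\epsilon)}(H_{t,\Lambda})\delta_0\rangle\ge1-Ct^{1/2}.$$

\emph{Conclusion.} Condition on the potential in $\Lambda'$, apply \eqref{inside} with $(1-t^{1/4})\epsilon$, and sum over the cylinders of $G$. Then let $\Lambda\uparrow\ZZ^d$. The averaged spectral measures converge weakly to $\nn_t$ and $I(E,\epsilon)$ is closed, so
$$\frac{\nn_t(I(E,\epsilon))}{2\epsilon}\ge(1-o(1))\frac{\nn'_t(I(E,r))}{2r}-Ct$$
uniformly in $E\in\RR$ and $0<\epsilon\le r$. Letting $\epsilon\to0$, we see that the right side is a lower bound for the density of the absolutely continuous part of $\nn_t$. All our measures live on a fixed interval. So the positive part of $\nn_t*\mm_r-\nn_t$ has mass at most $\delta+o(1)$. The negative part has the same mass, and $\delta$ is arbitrary.
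\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main} and Corollary \ref{density}]
Let $s_0=\max\{R_0,k_*\}$. By Proposition \ref{fine} and Lemma \ref{flat}, on sets of $\nn_t$-measure tending to $1$,
$$\nn_t(I(E,t^{2s}))=(1+o(1))\,t^{2(s-s_0)}\nn_t(I(E,t^{2s_0}))\qquad\text{uniformly in }s\ge s_0 .$$
Since $f(s)=f(s_0)+s-s_0$ there, only the range $0\le s\le s_0$ remains. Apply Proposition \ref{fixed} on a fine finite grid in $(0,s_0]$ that contains $s_0$. The measure of the interval is monotone in $s$ and at most $1$, and $f$ is $1$-Lipschitz. We obtain the theorem with any fixed $\eta>0$ in place of $\eta_t$. Now let $\eta$ tend to zero slowly enough.

On $A_t$ the ratio $\nn_t(I(E,\epsilon))/\epsilon$ lies between $t^{-\kappa+\eta_t}$ and $t^{-\kappa-\eta_t}$ for all small $\epsilon$. This gives the claim on $\rho_t$. By the Besicovitch covering theorem it also gives $|A_t|\le Ct^{\kappa-\eta_t}$, and $\nn_t(A\cap A_t)\le Ct^{-\kappa-\eta_t}|A|$ for every Borel set $A$. The corollary follows.
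\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{RS}]
Take $R\ge\max\{R_0,j+2\}$. The Taylor polynomial of order $j$ of $\partial_xX$ is $\partial_xX^{(j)}$. So \eqref{grad} holds for $X^{(j)}$ when $2|x|\le j$. When $2|x|>j$, the rational function $X^{(j)}$ does not depend on $\omega_x$.

(2) Here $X^{(j)}$ is a function of $\omega|_{B_k}$, locally Lipschitz off a closed null set. Its law is carried by a set of Hausdorff dimension at most $\alpha n_k<1$, so it is singular. By Proposition \ref{fine} the singular part of $\nn_t$ has mass $o(1)$. This proves (2).

(1) Note that $k\ge1$. Let $Z$ be either $X$ or $X^{(j)}$. We claim that
\begin{equation}\label{invariant}
\|\law Z-(\law Z)*\mm_r\|\to0\qquad\text{if }r=o(t^{2k}).
\end{equation}
Assume again that $\theta_t\to\theta$ in \eqref{theta}. Take $\omega^*$ as in Lemma \ref{generic}, let $a=(\theta^{|x|}\phi_x(\omega^*)^2)_{x\in B_k}$, and let $Q\ni\omega^*$ be a cylinder of high level $l_0$. Within $Q$, condition on the coordinates outside $B_k$ and on enough digits of the others that
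$$\omega_x=v_x+\lambda^{l_0+p(k-|x|)}U_x,\qquad x\in B_k,$$
with $v_x$ fixed and $U$ of law $\mu^{n_k}$. The function $\widetilde Z(U)=\lambda^{-l_0-pk}Z$ has partial derivatives $\theta_t^{|x|}(\phi_x(\omega)^2+O(t))$. For large $l_0$ and small $t$ its gradient therefore lies in the set $\mathcal U$ of Lemma \ref{besov}, and its second derivatives are bounded. For a site with $|x|=k$,
$$\frac{\partial}{\partial U_x}\Big(\frac{\partial\widetilde Z/\partial U_x}{\partial\widetilde Z/\partial U_0}\Big)=\lambda^{l_0}\Big(\frac{2\theta_t^k\phi_x(\omega)^2}{\omega_0-\omega_x}+O(t)\Big),$$
which is bounded away from zero. By Lemma \ref{besov}, convolution with $\mm_r$ changes the conditional law of $Z$ by at most $C(rt^{-2k})^c$. Summing over the cylinders of $G$ and letting $\delta\to0$ proves \eqref{invariant}.

If two random variables differ by $o(r)$ in probability, their laws convolved with $\mm_r$ are at distance $o(1)$. This applies to $Y,X$ with $r_0=t^{R-1}$, and to $X,X^{(j)}$ with $r_1=t^{2k+1/2}$. Write $\approx$ for distance $o(1)$. Proposition \ref{fine} and \eqref{invariant} give
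\begin{align*}
\nn_t&\approx\nn_t*\mm_{r_0}\approx(\law X)*\mm_{r_0}\approx\law X\\
&\approx(\law X)*\mm_{r_1}\approx(\law X^{(j)})*\mm_{r_1}\approx\law X^{(j)}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{poisson}]
Write $\Lambda=\Lambda_L$ and fix $R$ with $|\Lambda|t^{\alpha R}\to0$. Let $X_x$ be the translate of $X$ to the ball $x+B_R$, and put $V_x=\nn_t(X_x)$. For $0<u<1$ let $\xi_u$ and $\xi'_u$ be the point processes
$$\{|\Lambda|(\nn_t(e_j)-u)\}_j\qquad\text{and}\qquad\{|\Lambda|(V_x-u)\}_{x\in\Lambda}.$$
Fix a test function $0\le\varphi\in C_c^1(\RR)$.

\emph{Matching the eigenvalues.} Call $x$ good if $x+B_R\subset\Lambda$ and the potential on this ball is a translate of an element of $G$. The expected proportion of other sites is at most $\delta+o(1)$. Let $S$ be the matrix whose columns are the translates of the vector $\psi$ in \eqref{quasi}, one for each good $x$. Let $\mathsf X$ be the diagonal matrix of the corresponding $X_x$. The columns have bounded range, so Schur's test gives
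$$\|S^*S-1\|\le Ct,\qquad\|H_{t,\Lambda}S-S\mathsf X\|\le Ct^{R+1}.$$
Since $S^*H_{t,\Lambda}S$ is self-adjoint, the commutator of $\mathsf X$ with $S^*S$ is $O(t^{R+1})$. By the binomial series, so is its commutator with $(S^*S)^{-1/2}$. Hence the isometry $T=S(S^*S)^{-1/2}$ satisfies $\|H_{t,\Lambda}T-T\mathsf X\|\le Ct^{R+1}$, and
$$H_{t,\Lambda}=T\mathsf XT^*+(1-TT^*)H_{t,\Lambda}(1-TT^*)+O(t^{R+1}).$$
By Weyl's inequality the good sites can be matched injectively with indices $j$ so that $|e_j-X_x|\le t^R$. In the integral over $u$ of $|\xi_u(\varphi)-\xi_u'(\varphi)|$, a matched pair contributes $O(t^{\alpha R})$ by \eqref{wegner}. An unmatched point contributes $O(1/|\Lambda|)$. As $\delta$ is arbitrary,
\begin{equation}\label{match}
\int_0^1\EE|\xi_u(\varphi)-\xi'_u(\varphi)|\,du\to0 .
\end{equation}

\emph{The Poisson limit.} Put $g=1-e^{-\varphi}$ and $Z_x=g(|\Lambda|(V_x-u))$. Each $Z_x$ is independent of the family of $Z_y$ with $|y-x|>2R$. Removing one factor at a time, we get
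\begin{equation}\label{laplace}
\Big|\EE\prod_{x\in\Lambda}(1-Z_x)-(1-\EE Z_0)^{|\Lambda|}\Big|\le|\Lambda|\sum_{0<|y|\le2R}\big(\EE(Z_0Z_y)+(\EE Z_0)^2\big).
\end{equation}
The variable $\nn_t(Y)$ is uniform on $(0,1)$, and $|V_0-\nn_t(Y)|\le Ct^{\alpha R}=o(1/|\Lambda|)$ with probability $1-o(1)$. Therefore $|\Lambda|\EE Z_0\to\int g$ in $L^1((0,1),du)$. For $y\ne0$,
$$|\Lambda|\int_0^1\EE(Z_0Z_y)\,du\le C\,\PP\big(|V_0-V_y|\le C/|\Lambda|\big)\to0 ,$$
because $V_x\to\mu((-\infty,\omega_x])$ as $t\to0$, and these limits are independent and uniform.

By \eqref{match} and \eqref{laplace}, $\EE e^{-\xi_u(\varphi)}\to\exp(-\int g)$ in measure with respect to $u$. Under $\nn_t$ the number $u=\nn_t(E)$ is uniform. A diagonal argument over a countable convergence determining family of test functions proves (1). We intersect the resulting sets with $A_{t_L}$.

\emph{The spacing.} Put $s_w=f^{-1}(w)$. The unfolding map is monotone and sends $I(E,t^{2s})$ onto an interval containing $0$. By Theorem \ref{main} the length of this interval is $t^{2f(s)-2w+o(1)}$. It tends to infinity if $s<s_w$ and to zero if $s>s_w$. By (1), the probability that $I(E,t^{2s})$ contains an eigenvalue tends to $1$ in the first case and to $0$ in the second. This is (2).

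For (3) choose $k<s<s'<s_w$, and put $r=t^{2s}$ and $r'=t^{2s'}$. By Theorem \ref{RS}(1) and \eqref{invariant}, $\|\nn_t-\nn_t*\mm_r\|\to0$. After removing a further set of $\nn_t$-measure $o(1)$, Lemma \ref{flat} gives
$$\nn_t(E')-\nn_t(E)=(1+o(1))\rho_t(E)(E'-E)\qquad\text{uniformly for }|E'-E|\le r'.$$
Also $|\Lambda|\rho_t(E)r'\to\infty$ by Theorem \ref{main}. So on every bounded window the two rescalings differ by $o(1)$, and (3) follows from (1).
\end{proof}

\section{Examples}

\begin{exam}
Take the middle third Cantor measure, as in the example of \cite{DK}, and $H_0=\Delta$. Then $\alpha=\log2/\log3$ and $\alpha n_1=(2d+1)\alpha>1$ in every dimension. So $\kappa=2(1-\alpha)$, and $\nn_t$ is asymptotic in total variation to the law of
$$\omega_0+t^2\sum_{|y|=1}(\omega_0-\omega_y)^{-1}.$$
The almost sure spectrum $K+[-2dt,2dt]$ has Lebesgue measure of order $t^{1-\alpha}$. Yet all but a fraction $o(1)$ of the states lie in a subset of measure $t^{2(1-\alpha)+o(1)}$. Under \eqref{volume} the typical level spacing is $|\Lambda_L|^{-1/\alpha+o(1)}$ for $w\le\alpha$, and $t^{2(1-\alpha)+o(1)}|\Lambda_L|^{-1}$ for $w\ge\alpha$.
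\end{exam}

\begin{exam}
Let $d=2$, $H_0=\Delta$, $D=\{0,1\}$ and $\lambda=2^{-10}$, so that $\alpha=1/10$. Since $(n_0,n_1,n_2)=(1,5,13)$, the typical exponent of $\nn_t$ is $1/10$ above the scale $t^2$, it is $1/2$ between $t^4$ and $t^2$, and it is $1$ below $t^4$. The typical density is $t^{-14/5+o(1)}$. Fourth order perturbation theory approximates $\nn_t$ in total variation, while every lower order is asymptotically singular to it.

For $H_0=\Delta$ in any dimension $n_k\sim(2k)^d/d!$. Hence, as $\alpha\to0$,
$$2k_*\sim\Big(\frac{d!}{\alpha}\Big)^{1/d},\qquad\kappa\sim\frac{d}{d+1}\Big(\frac{d!}{\alpha}\Big)^{1/d}.$$
So the number of intermediate exponents, the required order of perturbation theory and the blow-up exponent can all be arbitrarily large.
\end{exam}

\end{document}
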